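# Linear versus Nonlinear Fault Estimators for Linear Plants: An Asymptotically Sharp Square-Root Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ultra-local fault estimators of Ghanipoor et al. are designed against two specifications: an $\mathcal L_2$-gain from disturbances and the $r$-th fault derivative, and an $\mathcal L_2$–$\mathcal L_\infty$ gain from measurement noise. This paper determines how far such designs can be improved for linear plants with noise on every sensor and with stabilizable, detectable augmented dynamics. We study the worst-case factor by which both specifications must be relaxed before a linear estimator can match an arbitrary causal one. For a scalar fault and at most $n\ge3$ plant states, this factor lies between $\sqrt{n-2}$ and $\sqrt{n+r+1}$. The upper bound is delivered by a semi-definite program, which for a scalar fault also comes within any factor above $\sqrt2$ of every linear estimator. The lower bound is delivered by explicit nonlinear estimators with input-to-state stable error dynamics. Their advantage remains of order $\sqrt n$ when noise and disturbances act together. Finally, we show that the bounds certified by the original program can be arbitrarily far from the achievable ones, already for third-order linear plants.

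## 1. Introduction

A fault estimate supports maintenance decisions only if it follows the fault closely and does not produce large excursions because of sensor noise. Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw [1] express these requirements by two worst-case gains. They model the fault by a chain of $r$ integrators and design an observer for the augmented system through Linear Matrix Inequalities (LMIs).

For linear plants their observer is linear, and their LMIs are exact for each gain separately. It is then natural to expect that little can be gained by another design. This paper quantifies how wrong that expectation can be.

*Existing Literature:* The closest results fall into three groups.

*1) Tractable Linear Designs:* For a single $\mathcal L_2$-gain specification, linear filters are optimal [2]. Mixed specifications are usually handled through an auxiliary cost [3, 4] or a common Lyapunov matrix [1, 5]. These methods give upper bounds on the gains. They do not bound the distance to the best causal estimator.

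*2) Optimal Linear Designs:* Exactly optimal mixed $\mathcal H_2/\mathcal H_\infty$ controllers are in general of infinite order [6]. They are characterized for full-information control in [7], and their cost is bounded in [8]. The comparison class in these works is linear.

*3) Nonlinear Estimators for Linear Plants:* Hassibi and Kailath [9] show that, on a finite horizon, the filter with least mean-square error under an $\mathcal H_\infty$ constraint is nonlinear. Seeber and Haimovich [10] establish limits for all causal differentiators under amplitude bounds. Neither work treats the gains of [1]. To our knowledge, no bound on the advantage of nonlinear estimation, from above or below, is available for these gains.

For linear plants satisfying Assumption 1 below, we contribute the following.

(a) ***Guarantee against All Causal Estimators:*** We give LMIs for the observer of [1] that lose at most a factor $\sqrt{n_z+1}$, up to arbitrarily small slack, against every causal estimator. Here $n_z$ is the observer order. Against linear estimators the factor is $\sqrt{n_f+1}$, where $n_f$ is the number of faults.

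(b) ***Matching Nonlinear Construction:*** For scalar faults, we construct plants with $n$ states on which the loss of all linear estimators approaches $\sqrt{n-2}$. Thus (a) is sharp for fixed $r$, including its leading constant. A loss of about $\sqrt{n/2}$ occurs with one sensor and no disturbance.

(c) ***Unbounded Conservatism of the Existing Program:*** The bounds certified in [1] admit no such guarantee, even for plants of order three.

Our LMIs are of the auxiliary-cost type of [4], and the novelty lies in the guarantee. Its proof reads dual variables as trajectories, as in [11, 12]. The nonlinear estimators draw on Lepskii's comparison of scales [13], on Rudin's moment bounds for sparse trigonometric sums [14], and on peak clipping as used in multicarrier communication.

Section 2 states the problem and Section 3 presents the results. Section 4 gives an example without extreme time scales, and Section 5 concludes. The proofs are in the appendices.

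**Notation:** The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. For signals, $\|\cdot\|_{(a,b)}$ is the $\mathcal L_2$ norm on $(a,b)$, and the interval is omitted when clear. We write $\mathrm{He}(M)=M+M^T$ and $a_+=\max\{a,0\}$. Transfer functions act on signals with zero initial state. ISS stands for input-to-state stable.

## 2. Problem Formulation

Consider the plant

$$\dot x=Ax+B_ff+B_\omega\omega,\qquad y=Cx+D_ff+\nu, \tag{1}$$

with state $x\in\mathbb R^n$, fault $f\in\mathbb R^{n_f}$, disturbance $\omega$ and noise $\nu$. This is the linear case of [1] with $D_\nu=I$. Model mismatch is included in $\omega$. Known inputs are omitted because their effect can be subtracted.

### 2.1. Augmented Dynamics

Fix $r\ge1$. Let $x_a=(x,f,\dots,f^{(r-1)})$, which has dimension $n_z=n+rn_f$, and let $w=(\omega,f^{(r)})$. Then (1) takes the form

$$\dot x_a=A_ax_a+B_aw,\qquad y=C_ax_a+\nu,\qquad f=\bar Cx_a. \tag{2}$$

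**Assumption 1. (Stabilizability and Detectability)** The pair $(A_a,B_a)$ is stabilizable and the pair $(A_a,C_a)$ is detectable.

This holds, for example, if $A$ is Hurwitz and the static gain from $f$ to $y$ is injective.

Throughout, $w$ is continuous and $\nu$ is continuously differentiable. Gains are evaluated from rest, meaning $x_a(0)=0$ and $\nu(0)=0$. Define

$$\mu=\nu+\dot\nu,\qquad \tilde y=y+\dot y=\tilde Cx_a+\tilde Dw+\mu,$$

where $\tilde C=C_a(I+A_a)$ and $\tilde D=C_aB_a$. By Plancherel's theorem, $\|\mu\|_{(0,\infty)}=\|(\nu,\dot\nu)\|_{(0,\infty)}$.

### 2.2. Fault Estimators

An *estimator* is any causal map from $y$ to a measurable signal $\hat f$. It is *linear* if this map is linear, and it may be time-varying or infinite-dimensional. Let $e_f=\hat f-f$.

**Definition 1. (Achieved Gains [1, Defs. 2 and 3])** An estimator *achieves* $(c_1,c_2)$ if both of the following hold:

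1. For $\nu=0$, we have $\|e_f\|_{(0,T)}\le c_1\|w\|_{(0,T)}$ for all $w$ and $T$.
2. For $w=0$, we have $\sup_{t\ge0}|e_f(t)|\le c_2\|(\nu,\dot\nu)\|_{(0,\infty)}$ for all $\nu$.

The observer of [1], with gains $E$ and $K$, is

$$\dot z=Nz+(K-NE)y,\qquad \hat f=\bar C(z-Ey), \tag{3}$$

where $M=I+EC_a$ and $N=MA_a-KC_a$. Its error $e=z-Ey-x_a$ satisfies

$$\dot e=Ne-MB_aw+K\nu-E\dot\nu,\qquad e_f=\bar Ce. \tag{4}$$

**Problem 1. (Price of Linearity)** Consider all plants (1) with at most $n$ states and a scalar fault that satisfy Assumption 1. Find the infimum $\Theta(n,r)$ of the numbers $c$ with the following property: whenever an estimator for such a plant achieves $(c_1,c_2)$ with $c_1,c_2>0$, some linear estimator achieves $(cc_1,cc_2)$.

## 3. Fault Estimator Design and Its Limits

### 3.1. Synthesis Conditions

For $\rho,\sigma>0$, consider the following LMIs in $Q$ and symmetric $P,Z$:

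$$\begin{bmatrix}\mathrm{He}(PA_a-Q\tilde C)+\bar C^T\bar C&PB_a-Q\tilde D\\ *&-\rho I\end{bmatrix}\prec0,\qquad \begin{bmatrix}P&Q\\ *&Z\end{bmatrix}\succ0,\qquad \operatorname{tr}Z<\sigma. \tag{5}$$

They are also affine in $(\rho,\sigma)$, so the trade-off can be optimized without a line search.

**Proposition 1. (Sufficiency)** *If (5) holds, then the observer (3) with $K=P^{-1}Q$ and $E=-K$ has ISS error dynamics and achieves $(\sqrt\rho,\sqrt\sigma)$.*

***Proof:*** See Appendix A. ∎

### 3.2. Comparison with Arbitrary Estimators

**Proposition 2. (Approximate Necessity)** *Let Assumption 1 hold, and let some estimator achieve $(c_1,c_2)$. Put $q=n_f$ if this estimator is linear and $q=n_z$ otherwise. Then (5) is feasible whenever*

$$\frac{c_1^2}{\rho}+q\,\frac{c_2^2}{\sigma}<1. \tag{6}$$

***Proof:*** See Appendix B. ∎

*Remark 1 (**Nonlinear Plants**).* Add to the state equation in (1) a Lipschitz term $g(x)$ that vanishes and is differentiable at the origin. Suppose that the linearization satisfies Assumption 1 and that (5) is infeasible for it. Then no estimator for the nonlinear plant achieves a pair satisfying (6) with $q=n_z$. This is also proved in Appendix B.

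### 3.3. A Nonlinear Estimator

For $\delta>0$ and $0<\lambda_1<\dots<\lambda_k<1$, let

$$\psi_j(s)=\frac{\sqrt{2\lambda_j}}{\chi(s)+\lambda_j},\qquad \Psi=\delta+\sum_{j=1}^k\psi_j .$$

We use two plants, each with a scalar process fault.

**Plant I** has $\chi(s)=s$, order $k+2$, and outputs

$$y_1=\frac{1}{\delta(1+s)}(f-\omega)+\nu_1,\qquad y_2=\frac1{(1+s)\Psi}\,\omega+\nu_2.$$

**Plant II** has $\chi(s)=s+1/s$, order $2k+1$, no disturbance, and output

$$y=\frac1{(1+s)\Psi}\,f+\nu.$$

Since $\operatorname{Re}\Psi\ge\delta$ in the closed right half-plane, both plants are stable, and Plant II is minimum phase. The static gain from $f$ is nonzero, so Assumption 1 holds.

The estimator starts from two strictly proper filters. For $\Omega\ge1$, put

$$W_0=1-\frac{s^r(s^2+1)}{(s+\Omega)^{r+2}},\qquad W_1=\frac1{1+s}\ \text{ (I)},\qquad W_1=\Big(\frac{2s}{(1+s)^2}\Big)^r\ \text{ (II)}.$$

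A linear estimate is $\hat f_0=W_0(\delta\tilde y_1+\Psi\tilde y_2)$ for Plant I and $\hat f_0=W_0\Psi\tilde y$ for Plant II. Let $v=W_1\tilde y_*$, where $*$ denotes the last component. Neither $\hat f_0$ nor $v$ requires differentiating $y$.

Next, we realize the bands $\phi_j=\psi_jv$ and monitor their energies:

$$\dot\xi_j=(S-\lambda_j\mathbf e\mathbf e^T)\xi_j+\sqrt{2\lambda_j}\,\mathbf e\,v,\qquad \phi_j=\mathbf e^T\xi_j,\qquad \dot\eta_j=-\beta\eta_j+\theta\lambda_j\phi_j^2. \tag{7}$$

Here $\beta,\theta>0$ and $\eta_j\ge0$. For Plant I, $S=0$ and $\mathbf e=1$. For Plant II, $S=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $\mathbf e=(1,0)^T$.

Define the *levels* $\ell_j=(|\xi_j|^2+\eta_j)^{1/2}$. A bar denotes the maximum over slower bands, so $\bar\ell_j=\max_{i<j}\ell_i$ and $\bar\ell_1=0$. For $\kappa\ge2$, the estimate is

$$\hat f=\hat f_0-\sum_{j=1}^k(1-G_j)\phi_j,\qquad G_j=\min\Big\{1,\Big(\frac{\ell_j}{\kappa\bar\ell_j}-1\Big)_+\Big\}, \tag{8}$$

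with $G_j=1$ if $\bar\ell_j=0$. This output map is continuous because $|\phi_j|\le\ell_j$.

An accurate linear estimator must retain all $k$ bands, so its noise gain is about $\sqrt k$. Estimator (8) retains a band only when its level dominates all slower ones. The retained peaks then form a geometric series, while the discarded bands carry little signal energy.

**Proposition 3. (Separation)** *Let $k,r\ge1$, $\kappa\ge2$ and $0<\varepsilon<1/2$. For each of Plants I and II, the parameters can be chosen so that:*

1. *Estimator (8) has ISS error dynamics and achieves $\big(\varepsilon,\frac{\kappa}{\kappa-1}+\varepsilon\big)$.*
2. *For simultaneous $w$ and $\nu$ acting from rest, its error satisfies*
$$|e_f(t)|\le h(t)+11\kappa\|(\nu,\dot\nu)\|_{(0,\infty)},$$
*where $\|h\|_{(0,T)}\le\varepsilon\|w\|_{(0,T)}$ for all $T$.*
3. *Every linear estimator achieving $(c_1,c_2)$ has $c_2\ge(1-\varepsilon)(1-2c_1)\sqrt k$.*

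***Proof:*** See Appendix C. ∎

Item 2 shows that the separation is not caused by testing the two perturbations one at a time.

### 3.4. Conservatism of the Existing Program

For a linear plant, a feasible point of the program in [1, Sec. 3.4] gives $P\succ0$, a Hurwitz $N$, and scalars $a>0,b,\rho,\sigma$ such that, along (4),

$$\begin{aligned}\tfrac d{dt}e^TPe&\le a(\rho|w|^2-|e_f|^2)&&\text{if }\nu=0,\\ \tfrac d{dt}e^TPe&\le b^2|(\nu,\dot\nu)|^2&&\text{if }w=0,\\ |e_f|^2&\le\sigma\, e^TPe.\end{aligned} \tag{9}$$

These hold as inequalities between quadratic forms, and they certify the pair $(\sqrt\rho,|b|\sqrt\sigma)$. The second entry is printed as $\sqrt{b\sigma}$ in [1]. We use the value given by the proof there, and the two agree for $b=1$.

**Proposition 4. (Unbounded Gap)** *Let $r\ge1$, $0<\varepsilon<1/2$ and $c>0$. There is a third-order instance of Plant II on which (5) certifies $(\varepsilon,2)$, whereas no feasible point of the program of [1] has both $\sqrt\rho\le1/2$ and $|b|\sqrt\sigma\le c$.*

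***Proof:*** See Appendix D. ∎

### 3.5. The Price of Linearity

**Theorem 1. (Near-Optimal Synthesis and Its Sharpness)**

1. *Let the plant (1) satisfy Assumption 1, and let some estimator achieve $(c_1,c_2)$ with $c_1,c_2>0$. For every $c>\sqrt{n_z+1}$, the LMIs (5) yield an observer (3) with ISS error dynamics that achieves $(cc_1,cc_2)$. If the given estimator is linear, this holds for every $c>\sqrt{n_f+1}$.*
2. *For all $n\ge3$ and $r\ge1$,*
$$\sqrt{n-2}\ \le\ \Theta(n,r)\ \le\ \sqrt{n+r+1}.$$
*If Problem 1 is restricted to stable minimum-phase plants with one sensor and no disturbance, its value is still at least $\sqrt{\lfloor(n-1)/2\rfloor}$.*

***Proof:*** Apply Propositions 1 and 2 with $\rho=c^2c_1^2$ and $\sigma=c^2c_2^2$. This gives item 1 and the upper bound in item 2.

If $c$ has the property in Problem 1, then Proposition 3 for Plant I with $k=n-2$ gives

$$c\Big(\frac\kappa{\kappa-1}+\varepsilon\Big)\ge(1-\varepsilon)(1-2c\varepsilon)\sqrt k.$$

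Let $\varepsilon\to0$ and $\kappa\to\infty$. The last claim follows in the same way from Plant II. ∎

*Remark 2 (**Limitations**).*

- **Plant class:** The synthesis guarantee concerns linear plants. For nonlinear plants we obtain only the impossibility test of Remark 1.
- **Certificates:** Proposition 4 concerns the bounds certified in [1], not the true gains of the observer that the program returns.
- **Time scales:** The rates $\lambda_j$ in Proposition 3 are extremely far apart. The next section avoids this at a small cost in the exponent.

## 4. An Example with Moderate Time Scales

Modify Plant II by giving all bands the same damping and different frequencies:

$$\psi_j(s)=\frac{\sqrt{2\lambda}\,s}{s^2+\lambda s+\varpi_j^2},\qquad \varpi_j=1+\Delta n_j, \tag{10}$$

where $n_1,\dots,n_k$ are distinct positive integers. The plant remains stable and minimum phase. In (7), replace $S$ by $\varpi_jS$ and $\lambda_j$ by $\lambda$, and discard $\eta_j$. With $\phi=\sum_j\phi_j$ and $\xi=(\xi_1,\dots,\xi_k)$, use the clipping estimator

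$$\hat f=\hat f_0-\operatorname{sign}(\phi)\,(|\phi|-\kappa|\xi|)_+. \tag{11}$$

**Proposition 5. (Polynomial Parameters)** *For integers $r\ge1$ and $p\ge2$, there is a constant $c$ with the following property. For every $k\ge2$, there is a plant (10) with $\delta,\Delta,\lambda\ge k^{-c}$ on which (11), with $\kappa=k^{1/(2p)}$, has ISS error dynamics and achieves $(c\kappa/\sqrt k,\,2\kappa)$. Every linear estimator that achieves $(c_1,c_2)$ on this plant has $c_1>1/4$ or $c_2\ge\sqrt k/4$.*

***Proof:*** See Appendix E. ∎

Thus a gap of order $n^{1/2-1/(2p)}$ occurs with inverse-polynomial parameters and one static nonlinearity.

## 5. Conclusion

For linear plants satisfying Assumption 1, a scalar fault and fixed $r$, linear estimation loses a worst-case factor $(1+o(1))\sqrt n$ under the two specifications of [1]. One semi-definite program attains this factor with the existing observer structure. It also comes within any factor above $\sqrt2$ of every linear estimator. A corresponding synthesis guarantee for Lipschitz nonlinear plants remains open.

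## Appendix A. Proof of Proposition 1

With $E=-K$, equation (4) reads

$$\dot e=(A_a-K\tilde C)e-(B_a-K\tilde D)w+K\mu.$$

The first LMI gives $\mathrm{He}(PN)+\bar C^T\bar C\prec0$, so $N$ is Hurwitz and (4) is ISS. For $\nu=0$, it also gives $\frac d{dt}e^TPe\le\rho|w|^2-|e_f|^2$, which proves the first bound. Moreover,

$$\int_0^\infty\|\bar Ce^{Nt}K\|_F^2\,dt\le\operatorname{tr}(K^TPK)=\operatorname{tr}(Q^TP^{-1}Q)<\sigma.$$

The Cauchy–Schwarz inequality now proves the second bound. ∎

## Appendix B. Proof of Proposition 2

We first extract two consequences of the existence of an estimator.

**Lemma 1. (Trajectory Inequality)** *Let an estimator achieve $(c_1,c_2)$. Then every noise-free trajectory from rest satisfies*

$$\int_0^T\big(|f(t)|-c_2\|\tilde y\|_{(0,t)}\big)_+^2\,dt\le c_1^2\|w\|_{(0,T)}^2. \tag{12}$$

*If the estimator is linear, then some convolution $\hat f=F*\tilde y$ with $F\in\mathcal L_2(0,\infty)$ also achieves $(c_1,c_2)$.*

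***Proof:*** Any output on $[0,t]$ can be generated by noise alone. Take $\mu=\tilde y$ there, and continue $\mu$ with arbitrarily small energy. By causality, $|\hat f(t)|\le c_2\|\tilde y\|_{(0,t)}$. This proves (12).

For a linear estimator, the same bound gives a representation $\hat f(t)=(F_t*\tilde y)(t)$. The kernels $F_t$ are measurable in $t$ and have norm at most $c_2$ as maps from $\mathcal L_2$ to $\mathbb R^{n_f}$. By continuity, the $\mathcal L_2$-gain inequality for this representation extends to all $w\in\mathcal L_2$. Delaying a trajectory by $\vartheta\ge0$ therefore gives

$$\int_0^T|f(t)-(F_{t+\vartheta}*\tilde y)(t)|^2dt\le c_1^2\|w\|_{(0,T)}^2.$$

Let $F$ be a weak subsequential limit of $R^{-1}\int_0^RF_\vartheta\,d\vartheta$ as $R\to\infty$. Its operator norm is at most $c_2$. Replacing $F_\vartheta$ by $F_{t+\vartheta}$ changes this average by $O(t/R)$. Averaging the last inequality over $\vartheta$ and applying Jensen's inequality and Fatou's lemma proves the claim. ∎

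**Lemma 2. (Trace Inequality)** *Assume the hypotheses of Proposition 2. Let $V\in\mathbb R^{n_z\times d}$ with $d\le n_z$, and let $\Gamma$, $H$ and $\tau\ge0$ satisfy*

$$A_aV+B_a\Gamma=VH,\qquad \mathrm{He}(H)\succeq0,\qquad \Lambda^T\Lambda\preceq\tau\,\mathrm{He}(H), \tag{13}$$

*where $\Lambda=\tilde CV+\tilde D\Gamma$. Then $\|\bar CV\|_F\le c_1\|\Gamma\|_F+c_2\sqrt{q\tau}$.*

***Proof:*** Choose $F_s$ such that $A_s=A_a+B_aF_s$ is Hurwitz.

Suppose first that $\mathrm{He}(H)\succ0$. Every $\xi(t)=e^{Ht}\xi_0$ decays as $t\to-\infty$ and defines a noise-free trajectory $(x_a,w,\tilde y)=(V\xi,\Gamma\xi,\Lambda\xi)$ on $(-\infty,0]$.

Lemma 1 extends to this trajectory. Indeed, on $[-T,0]$ subtract $e^{A_s(t+T)}x_a(-T)$ from $x_a$, and subtract $F_s$ times this function from $w$. The result starts from rest. Extended by zero, it converges to the original trajectory pointwise and in $\mathcal L_2$ as $T\to\infty$, so Fatou's lemma applies.

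By (13), $\|\Lambda\xi\|_{(-\infty,t)}^2\le\tau|\xi(t)|^2$. Hence (12) gives, with norms on $(-\infty,0)$,

$$\|\bar CV\xi\|\le c_1\|\Gamma\xi\|+\|\Phi\xi\|, \tag{14}$$

where $\Phi=c_2\sqrt\tau\,I_d$. For a linear estimator, we instead obtain (14) with

$$\Phi=\int_0^\infty F(t)\Lambda e^{-Ht}\,dt.$$

This matrix has $n_f$ rows and operator norm at most $c_2\sqrt\tau$. In both cases, $\|\Phi\|_F\le c_2\sqrt{q\tau}$.

Now let $\xi_0$ range over the columns of $\mathrm{He}(H)^{1/2}$, giving solutions $\xi^1,\dots,\xi^d$. They satisfy

$$\sum_i\int_{-\infty}^0\xi^i(\xi^i)^Tdt=\int_{-\infty}^0\frac d{dt}\big(e^{Ht}e^{H^Tt}\big)dt=I.$$

Thus $\sum_i\|U\xi^i\|^2=\|U\|_F^2$ for every matrix $U$ with $d$ columns. Taking the Euclidean norm of (14) over $i$ proves the claim in this case.

In general, put $\Gamma_0=\Gamma-F_sV$. For $\epsilon\ge0$, solve

$$A_sV_\epsilon+B_a\Gamma_0=V_\epsilon(H+\epsilon I).$$

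The spectra of $A_s$ and $H+\epsilon I$ are disjoint, so the solution is unique and $V_\epsilon=V+O(\epsilon)$. With $\Gamma_\epsilon=\Gamma_0+F_sV_\epsilon$, the corresponding $\Lambda_\epsilon$ equals $\Lambda+O(\epsilon)$. By Cauchy–Schwarz,

$$|\Lambda_\epsilon\xi|^2\le(\tau+O(\epsilon))\,\xi^T(\mathrm{He}(H)+2\epsilon I)\xi.$$

Apply the first case and let $\epsilon\to0$. ∎

We now prove the proposition. Suppose that (5) is infeasible, and call its two matrices $\mathcal M_1$ and $\mathcal M_2$. By separation, there exist

$$\mathcal X=\begin{bmatrix}X&X_1^T\\X_1&X_2\end{bmatrix}\succeq0,\qquad \mathcal Y=\begin{bmatrix}Y&-Y_1^T\\-Y_1&Y_2\end{bmatrix}\succeq0,\qquad\tau\ge0,$$

not all zero, such that $\operatorname{tr}(\mathcal X\mathcal M_1)-\operatorname{tr}(\mathcal Y\mathcal M_2)+\tau(\operatorname{tr}Z-\sigma)\ge0$ for all $P,Q,Z$. The linear terms must vanish, so

$$Y=\mathrm{He}(A_aX+B_aX_1),\qquad Y_1=\tilde CX+\tilde DX_1,\qquad Y_2=\tau I,$$

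$$\operatorname{tr}(\bar CX\bar C^T)\ge\rho\operatorname{tr}X_2+\sigma\tau. \tag{15}$$

If $X=0$, these relations force all multipliers to vanish. Hence $X=VV^T$ with $V\neq0$ of full column rank. Since $\mathcal X\succeq0$, we have $X_1=\Gamma V^T$ and $X_2\succeq\Gamma\Gamma^T$ for some $\Gamma$.

If $V^Tu=0$, then $u^TYu=0$, so $Yu=0$ and $(A_aV+B_a\Gamma)^Tu=0$. Therefore $A_aV+B_a\Gamma=VH$ for some $H$. It follows that $Y=V\,\mathrm{He}(H)V^T$ and $Y_1=\Lambda V^T$. Thus $\mathcal Y\succeq0$ gives (13).

By (15), Lemma 2 and Cauchy–Schwarz,

$$\rho\|\Gamma\|_F^2+\sigma\tau\le\|\bar CV\|_F^2\le\Big(\frac{c_1^2}\rho+q\frac{c_2^2}\sigma\Big)\big(\rho\|\Gamma\|_F^2+\sigma\tau\big).$$

Condition (6) forces $\Gamma=0$ and $\tau=0$. Then $A_aV=VH$ and $0=\Lambda=C_aV(I+H)$. The spectrum of $H$ lies in the closed right half-plane, so $C_aV=0$, which contradicts detectability. ∎

For Remark 1, note that the proof of (12) remains valid for the nonlinear plant because the origin is an equilibrium. Apply (12) to the input $\epsilon w$ and divide by $\epsilon^2$. By Gronwall's inequality, the state divided by $\epsilon$ converges in $C^1[0,T]$ to the linearized state. So (12) holds for the linearization, and the case $q=n_z$ uses no other property of the estimator.

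## Appendix C. Proof of Proposition 3

On the imaginary axis $\chi$ is imaginary, so $\delta,\psi_1,\dots,\psi_k$ lie in a common quadrant. Hence, on that axis,

$$|\Psi|^2\ge\delta^2+\sum_j|\psi_j|^2,\qquad |\psi_j|\le\frac{\sqrt{2\lambda_j}}{|\chi|}. \tag{16}$$

The controllability Gramian of $\xi_j$ in (7) is $I$, so $\|\psi_j\|_{\mathcal H_2}=1$.

Put $L=\max\{4\kappa,k\}$, and define $\theta\in(0,2)$ by $(1-\theta/2)^{-1/2}=1+\varepsilon/4$. Choose $\Omega$ with $\Omega^{-r}\le\varepsilon/2$, and then $\delta$ with $\sqrt2\,\delta\|W_0\|_{\mathcal H_2}\le\varepsilon/4$. The numbers $\lambda_k,\lambda_{k-1},\dots,\lambda_1,\beta$ are then chosen sufficiently small, in this order.

*Error decomposition.* Superscripts $w$ and $\nu$ denote the parts of a linear signal caused by each input. Then

$$e_f=e^w+e^\nu+\sum_j\big(G_j\phi_j^\nu-(1-G_j)\phi_j^w\big), \tag{17}$$

where

$$e^w=(W_0-1)f,\qquad e^\nu=\delta W_0\sum_i\mu_i+(W_0-W_1)\sum_j\psi_j\mu_*.$$

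Both $W_0$ and $W_1$ equal one at the zeros of $\chi$, so $(W_0-W_1)/\chi\in\mathcal H_2$. By (16), for small $\lambda_k$,

$$\|e^w\|\le\tfrac\varepsilon2\|w\|,\qquad |e^\nu(t)|\le\tfrac\varepsilon2\|\mu\|. \tag{18}$$

Also, $v^w$ equals $\Psi^{-1}W_1\omega$ for Plant I and $\Psi^{-1}(W_1/s^r)f^{(r)}$ for Plant II. Thus (16) and $|W_1|\le1$ give, on every horizon,

$$\|v^w\|\le2^r\delta^{-1}\|w\|,\qquad\|\phi_j^w\|\le2^r\|w\|,\qquad\|v^\nu\|\le\|\mu\|. \tag{19}$$

*Stability.* The polynomial fault modes are unobservable in $\hat f_0-f$ and $v$. For arbitrary initial states, these signals are therefore outputs of a stable linear system driven by $(w,\mu)$. Its cascade with (7) is ISS, and $|e_f|\le|\hat f_0-f|+\sum_j|\phi_j|$.

*Levels.* Let $a_j$ and $b_j$ be the levels generated from rest by $v^w$ and $v^\nu$. At each time, a level is a seminorm of its input. Hence $|\ell_j-a_j|\le b_j$ and $|\ell_j-b_j|\le a_j$. From (7),

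$$\tfrac d{dt}\ell_j^2=-(2-\theta)\lambda_j\phi_j^2+2\sqrt{2\lambda_j}\,\phi_jv-\beta\eta_j\le\frac{v^2}{1-\theta/2}. \tag{20}$$

Consequently $b_j(t)\le b:=(1+\varepsilon/4)\|\mu\|$.

**Lemma 3. (Dominated Bands)** *Let $(\phi',\ell')$ be either $(\phi_j^w,a_j)$ or $(\phi_j^\nu,b_j)$. With the parameters chosen as above,*

$$\big\|\phi'\,\mathbf 1\{\ell'\le L\bar a_j\}\big\|_{(0,T)}\le\frac{\varepsilon}{4k}\|w\|_{(0,T)}.$$

***Proof:*** The left side vanishes for $j=1$, so let $j>1$. By the identity in (20),

$$\tfrac d{dt}a_i^2+\beta a_i^2\le\pi_i:=2\sqrt{2\lambda_i}\,|\phi_i^wv^w|+\beta|\xi_i^w|^2.$$

The $\mathcal L_2$-gain from $w$ to $\xi_i^w$ is finite and independent of $\beta$. For small $\beta$, (19) therefore gives $\int_0^T\pi_i\le3\cdot4^r\delta^{-1}\sqrt{\lambda_i}\,\|w\|^2$.

Let $\dot\varrho=-\beta\varrho+L^2\sum_{i<j}\pi_i$ with $\varrho(0)=0$, so that $L^2\bar a_j^2\le\varrho$. Let $\eta'$ be the energy state belonging to $\phi'$. Then $\ell'\le L\bar a_j$ implies $\eta'\le\varrho$.

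The function $u=\min\{\eta',\varrho\}$ is absolutely continuous. Almost everywhere it satisfies $\dot u+\beta u\ge\theta\lambda_j\phi'^2\mathbf 1\{\eta'\le\varrho\}$. Integrating and using $u\le\varrho$ gives

$$\theta\lambda_j\int_0^T\phi'^2\,\mathbf 1\{\eta'\le\varrho\}\le\varrho(T)+\beta\int_0^T\varrho\le3\cdot4^rkL^2\delta^{-1}\sqrt{\lambda_{j-1}}\,\|w\|^2.$$

The claim follows once $\lambda_{j-1}$ is small enough relative to $\lambda_j$. ∎

*Items 1 and 2.* Define

$$h=|e^w|+\sum_j|\phi_j^w|\,\mathbf 1\{a_j\le L\bar a_j\}+\sum_j|\phi_j^\nu|\,\mathbf 1\{b_j\le L\bar a_j\}.$$

Lemma 3 and (18) give $\|h\|\le\varepsilon\|w\|$. At each time, (17) gives

$$|e_f|\le h+\tfrac\varepsilon2\|\mu\|+\sum_{j\in\mathcal A}a_j+\sum_{j\in\mathcal B}b_j, \tag{21}$$

where $\mathcal A=\{j:G_j<1,\ a_j>L\bar a_j\}$ and $\mathcal B=\{j:G_j>0,\ b_j>L\bar a_j\}$. By (8), $G_j<1$ implies $\ell_j<2\kappa\bar\ell_j$, and $G_j>0$ implies $\ell_j\ge\kappa\bar\ell_j$.

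If $\nu=0$, both sets are empty, which gives the first gain. If $w=0$, then $h=0$ and $\mathcal A$ is empty. The numbers $b_j=\ell_j$ grow by a factor at least $\kappa$ along $\mathcal B$, so their sum is at most $\kappa b/(\kappa-1)$. This completes item 1.

For general inputs, $j\in\mathcal A$ implies

$$a_j\le2\kappa(\bar a_j+b)+b\le a_j/2+(2\kappa+1)b.$$

Thus $a_j\le(4\kappa+2)b$. These numbers grow by a factor at least $L\ge8$ along $\mathcal A$, so their sum is at most $(5\kappa+3)b$.

If $\mathcal B$ is nonempty, let $l$ be its largest element. For $j<l$ we have $a_j\le b/L$, and hence $\ell_j\le2b$. By geometric growth, the levels $\ell_j$ with $j\in\mathcal B\setminus\{l\}$ sum to at most $4b$. Using $b_j\le\ell_j+a_j$, we obtain

$$\sum_{j\in\mathcal B}b_j\le b+4b+kb/L\le6b.$$

Substitution in (21) proves item 2.

*Item 3.* We may assume $c_1<1/2$. By Lemma 1, we may also assume that the estimator has a transfer function $F$ from $\tilde y$, with $\|F\|_{\mathcal H_2}\le c_2$. The first gain implies, almost everywhere on the imaginary axis,

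$$\text{I:}\quad |F_1/\delta-1|\le c_1|s|^r,\quad |F_2/\Psi-F_1/\delta|\le c_1;\qquad\quad \text{II:}\quad|F/\Psi-1|\le c_1|s|^r.$$

Hence $|F_*|\ge(1-2c_1)|\Psi|$ for $|s|\le1$ in case I, and for $|s|^r\le2$ in case II. Outside this set, $1/\chi$ is square integrable. By (16), for small $\lambda_k$, each $\psi_j$ has at least the fraction $(1-\varepsilon)^2$ of its squared norm inside the set. The first inequality in (16) now proves item 3. ∎

## Appendix D. Proof of Proposition 4

Take Plant II with $k=1$, and choose $\Omega$ and $\delta$ as in Appendix C. For all small $\lambda_1$, (18) shows that the linear estimator $\hat f_0$ achieves $(\varepsilon/2,1+\varepsilon/2)$. By Proposition 2, (5) is feasible with $\rho=\varepsilon^2$ and $\sigma=4$.

Suppose now that (9) holds with $\sqrt\rho\le1/2$ and $|b|\sqrt\sigma\le c$. Let $F$ and $\mathcal E$ be the transfer functions from $\mu$ and $f^{(r)}$ to $e_f$. Then

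$$F/\Psi-1=s^r\mathcal E,\qquad\|\mathcal E\|_{\mathcal H_\infty}\le\tfrac12,\qquad\|F\|_{\mathcal H_2}\le c. \tag{22}$$

The common matrix $P$ also bounds two gains that were not requested. The first and third lines of (9) give $\|\mathcal E\|_{\mathcal H_2}^2\le a\rho\sigma$. Next, average the first line at $w=0$ with the second line at twice the noise. For $w=0$, this gives

$$\tfrac d{dt}e^TPe\le2b^2|(\nu,\dot\nu)|^2-\tfrac a2|e_f|^2.$$

Hence $\|F\|_{\mathcal H_\infty}^2\le4b^2/a$, and

$$\|F\|_{\mathcal H_\infty}\|\mathcal E\|_{\mathcal H_2}\le2|b|\sqrt{\rho\sigma}\le c. \tag{23}$$

At $s=\mathrm i$, (22) gives $|F(\mathrm i)|\ge\Psi(\mathrm i)/2\ge(2\lambda_1)^{-1/2}$.

At the real point $s_0=2c^2/\delta^2$, we have $|F(s_0)|\le c/\sqrt{2s_0}=\delta/2$ and $\Psi(s_0)\ge\delta$. Therefore

$$\|\mathcal E\|_{\mathcal H_2}\ge\sqrt{2s_0}\,|\mathcal E(s_0)|\ge\tfrac12\sqrt{2s_0}\,s_0^{-r}.$$

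This bound does not depend on $\lambda_1$, so (23) fails for small $\lambda_1$. ∎

## Appendix E. Proof of Proposition 5

Choose integers $n_j=O(k^{2p-1})$ whose $p$-fold sums are distinct up to the order of the summands. A greedy choice works, because each step excludes at most $pk^{2p-1}$ values. Put $\Omega=k$, and choose $\delta,\Delta,\lambda$ in this order. Each smallness requirement below is met by a fixed negative power of $k$. All constants depend only on $r$ and $p$. Stability follows as in Appendix C.

*Band estimates.* For small $\Delta$, the disjoint bands $\mathcal I_j=\{\varpi:||\varpi|-\varpi_j|<\Delta/2\}$ lie in $\{1\le|\varpi|\le\min(3/2,2^{1/r})\}$. The transfer function $\Xi_j$ from $v$ to $\xi_j$ satisfies

$$|\Xi_j(\mathrm i\varpi)|^2=\Big(1+\frac{\varpi_j^2}{\varpi^2}\Big)|\psi_j(\mathrm i\varpi)|^2\le\frac{2\lambda}{(|\varpi|-\varpi_j)^2}.$$

Outside $\mathcal I_j$, its squared integral is therefore $O(\lambda/\Delta)$, and $|\psi_j|\le|\Xi_j|\le\delta/(2k)$ for small $\lambda$. Inside $\mathcal I_j$, the bounds $\operatorname{Re}\psi_j\ge0$ and $|\Psi|\ge\delta$ give

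$$|\psi_j|\le|\delta+\psi_j|\le|\Psi|+\delta/2\le\tfrac32|\Psi|,\qquad|\Xi_j|\le2|\psi_j|.$$

Hence $\sum_j|\Xi_j|\le4|\Psi|$ on the whole axis. As in (19), we obtain $\|\xi^w\|\le2^{r+2}\|w\|$ and $\|v^w\|\le2^r\delta^{-1}\|w\|$.

*Linear estimators.* If $c_1\le1/4$, the argument for item 3 in Appendix C gives $|F|\ge|\Psi|/2\ge|\psi_j|/3$ on $\mathcal I_j$. For small $\lambda$, the restriction of $\psi_j$ to $\mathcal I_j$ has norm at least $3/4$. Thus $c_2\ge\sqrt k/4$.

*Noise gain.* We have $\|W_0\|_{\mathcal H_2}=O(\sqrt k)$. Moreover, $|W_0-W_1|$ is at most $3$ on the axis and is $O(\Delta\max_jn_j)$ on the bands. We can therefore arrange $|e^\nu|\le\|\mu\|/2$.

The controllability Gramian of $\xi$ has diagonal blocks $I$ and off-diagonal blocks $O(\sqrt{\lambda/\Delta})$. It is thus at most $2I$ for small $\lambda$. For $w=0$, we conclude that $|e_f|\le|e^\nu|+\kappa|\xi|\le2\kappa\|\mu\|$.

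*Mismatch gain.* Let $\nu=0$. By causality, we may set $w=0$ after the horizon and work on $(0,\infty)$. Identifying $\mathbb R^2$ with $\mathbb C$, we have

$$|e_f|\le|e^w|+D(\xi),\qquad D(\xi)=\Big(\Big|\sum_j\xi_j\Big|-\kappa|\xi|\Big)_+.$$

Also $\dot\xi_j=\mathrm i\varpi_j\xi_j+\sqrt{2\lambda}\,v-\lambda\phi_j$, and the last two terms together have norm at most $2\sqrt{2\lambda}\|v\|$.

Divide time into windows of length $2\pi/\Delta$. On each window, let $\tilde\xi_j$ solve $\dot{\tilde\xi}_j=\mathrm i\varpi_j\tilde\xi_j$ and agree with $\xi_j$ at the left endpoint. Variation of constants gives

$$\|\xi-\tilde\xi\|=O\big(\sqrt{k\lambda}/(\Delta\delta)\big)\|w\|\le\|w\|/k$$

for small $\lambda$.

On each window, $|\tilde\xi|$ is constant. By the choice of the $n_j$ and orthogonality, the window mean of $|\sum_j\tilde\xi_j|^{2p}$ is at most $p!\,|\tilde\xi|^{2p}$. Since $(a-b)_+^2\le a^{2p}/b^{2p-2}$ for $a\ge0$ and $b>0$, it follows that

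$$\|D(\tilde\xi)\|\le\sqrt{p!}\,\kappa^{1-p}\|\tilde\xi\|.$$

Finally, $D$ is $2\sqrt k$-Lipschitz and $\kappa^{1-p}=\kappa/\sqrt k$. Therefore

$$\|e_f\|\le\Big(k^{-r}+2k^{-1/2}+\sqrt{p!}\,(2^{r+2}+1)\frac{\kappa}{\sqrt k}\Big)\|w\|\le\frac{c\kappa}{\sqrt k}\|w\|.\qquad∎$$
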